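# The Price of Limited Delay in Sequential Coding of Markov Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

At small distortions, a sequential coder for a Markov source of order $m$ matches joint coding once it may wait $m$ frames. We study how much a delay of $K$ frames loses at arbitrary distortions. For every time-varying Gauss–Markov source with $L$ frames of dimension $n$, and every tuple of mean-squared-error targets, the excess sum rate is at most $CnL(m/K)^3$. The constant depends only on the condition number of the source. This cubic law is sharp: for stationary scalar Gaussian sources we determine the exact leading term, which depends only on the slopes of the spectrum at the water level. No such law holds for general Markov sources. A positive first-order chain on 72 letters loses order $L/K$ under suitable frame-dependent distortion measures, so block coding is order-optimal in the worst case. With one time-invariant distortion measure and a compact reconstruction alphabet, the loss per frame can still be $\Omega(K^{-1-\epsilon})$ for any prescribed $\epsilon>0$.

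## 1 Introduction

A video coder can lower its rate by waiting for future frames. To choose a delay, one needs to know how far the best rate with delay $K$ lies above the rate of a joint coder that sees the whole sequence.

The known exact answers concern high resolution. Ma and Ishwar (2011) proved that delay $m$ is enough for an order-$m$ Gauss–Markov source when the distortions are small. Cai, Chen and Khisti (2026) proved the same for positive finite-alphabet Markov sources, using an architecture they call graph-factored sequential coding (GFSC). They left larger distortions open.

That restriction excludes low rates. For a stationary first-order Gaussian source with correlation $\rho>0$, the high-resolution region requires at least $\log_2(1+\rho)$ bits per sample. This is almost one bit when frames are strongly correlated, whereas video codecs run at a fraction of a bit per pixel. At arbitrary distortions, the best general estimate we know of comes from coding blocks of $K+1$ frames separately, which loses $O(1/K)$ per frame (Wyner and Ziv, 1971).

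We show that Gaussian and general Markov sources behave very differently outside the high-resolution region. Our contributions are the following.

1. **A cubic law at all distortions.** For vector, time-varying Gauss–Markov sources, GFSC loses $O((m/K)^3)$ per sample, uniformly over all distortion tuples (Theorem 3.3).
2. **The exact leading term.** For stationary scalar Gaussian sources, we find the limit of $K^3$ times the loss at every regular water level. The converse covers all delay-$K$ schemes, linear or not (Theorem 3.4).
3. **The worst case for general Markov sources.** Within the class of sources and distortion measures of Cai et al., the worst-case loss per frame has exact order $1/K$ (Theorem 3.1). If compact reconstruction alphabets are allowed, the exponent 1 is optimal even for fixed time-invariant problems (Theorem 3.2).

## 2 Preliminaries

### 2.1 Joint coding

Let $\mathbf X=(X_1,\dots,X_L)$ be the source and $\mathbf Y$ its reconstruction. Logarithms are natural unless a base is shown, and frame indices beyond $L$ are omitted. A test channel *meets* $\mathbf D$ if $\mathbb E\,d_\ell(X_\ell,Y_\ell)\le D_\ell$ for all $\ell$. The joint-coding (JC) rate $R^{\rm JC}(\mathbf D)$ is the infimum of $I(\mathbf X;\mathbf Y)$ over such channels.

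### 2.2 Delayed sequential coding

A test channel has *delay $K$* if $Y^\ell\to X^{\ell+K}\to\mathbf X$ is a Markov chain for every $\ell$. Let $R_K(\mathbf D)$ be the infimum of $I(\mathbf X;\mathbf Y)$ over delay-$K$ channels that meet $\mathbf D$. This is the sum-rate function of Ma and Ishwar.

The GFSC rate $R_K^{\rm GFSC}(\mathbf D)$ is the infimum of $I(\mathbf X;\mathbf U)$ over auxiliary variables satisfying
$$U_\ell\to(X_\ell^{\ell+K},U^{\ell-1})\to\mathbf X$$
and reconstructions $Y_\ell=g_\ell(U^\ell)$ that meet $\mathbf D$. Every such scheme has delay $K$, so
$$R^{\rm JC}\le R_K\le R_K^{\rm GFSC}.$$
We prove upper bounds for $R_K^{\rm GFSC}$ and lower bounds for $R_K$. Each result therefore applies to both.

For a stationary source and a fixed distortion measure, all three rates at $\mathbf D=(D,\dots,D)$ are subadditive in $L$. We write $r^{\rm JC}(D)$, $r_K(D)$ and $r_K^{\rm GFSC}(D)$ for their limits per frame.

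The classical baseline is the following.

**Lemma 2.1 (Block coding, after Wyner and Ziv).** *Partition the frames into intervals $B$ of length at most $K+1$. Then*
$$R_K^{\rm GFSC}(\mathbf D)-R^{\rm JC}(\mathbf D)\le\sum_BH(X_B)-H(\mathbf X),$$
*with differential entropies in the Gaussian case.*

*Proof.* Take any channel meeting $\mathbf D$. Apply its marginal channels $P_{Y_B|X_B}$ independently, and send $Y_B$ at the first stage of $B$. The rate is at most $\sum_BI(X_B;Y_B)$. The claim follows from $H(\mathbf X|\mathbf Y)\le\sum_BH(X_B|Y_B)$ for the original channel. ∎

## 3 The Price of Delay

### 3.1 General Markov sources

For a first-order Markov source on a finite alphabet $\mathcal X$, Lemma 2.1 gives
$$R_K^{\rm GFSC}(\mathbf D)-R^{\rm JC}(\mathbf D)\le\Big\lfloor\frac{L-1}{K+1}\Big\rfloor\log|\mathcal X|.\tag{1}$$
This bound is tight up to a constant for every $K$ and $L$.

**Theorem 3.1 (Block coding is order-optimal).** *There are a stationary first-order Markov chain on 72 letters with positive transition probabilities, and two distortion matrices with $d(x,x)=0<d(x,y)$ for $x\ne y$, with the following property. For all $K\ge0$ and $L\ge1$, one can assign one of the two matrices to each frame and choose $\mathbf D$ so that*
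$$R_K(\mathbf D)-R^{\rm JC}(\mathbf D)\ge\frac1{512}\Big\lfloor\frac{L-1}{K+1}\Big\rfloor .$$

*Proof.* See Appendix A.2. ∎

The assignment in Theorem 3.1 depends on $K$. In the next result, the coding problem depends on neither $K$ nor the frame index.

**Theorem 3.2 (Time-invariant problems).** *For every $\epsilon>0$ there are a stationary first-order chain on a finite alphabet with positive transition probabilities, a compact reconstruction alphabet in Euclidean space, a continuous distortion measure, and constants $D,c>0$ such that*
$$r_K(D)-r^{\rm JC}(D)\ge cK^{-1-\epsilon}\qquad\text{for all }K\ge1 .$$

*Proof.* See Appendix A.3. ∎

**Remark 3.1 (Short source memory, long coding memory).** In these sources, frames at distance two are already independent. The correlation between neighbouring frames can be exploited in several incompatible ways, which we call modes. The distortion measure ties the mode used now to a source symbol far in the future. A coder with limited delay must either guess that symbol or pay for changing mode.

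### 3.2 Gauss–Markov sources under MSE

Let $\mathbf X$ be zero-mean Gaussian with frames in $\mathbb R^n$, and let $d_\ell(x,y)=|x-y|^2$. The source is Markov of order $m\ge1$ when the $n\times n$ blocks of its information matrix $J=\Sigma^{-1}$ satisfy $J_{ij}=0$ for $|i-j|>m$. Stationarity is not assumed.

**Theorem 3.3 (Cubic law).** *If $J$ has condition number at most $\kappa$, then for all $K\ge1$ and all $\mathbf D\in(0,\infty)^L$,*
$$R_K^{\rm GFSC}(\mathbf D)-R^{\rm JC}(\mathbf D)\le C_\kappa\,nL\Big(\frac mK\Big)^3,$$
*where $C_\kappa$ depends only on $\kappa$.*

*Proof.* See Appendix B. ∎

**Remark 3.2 (Architecture).** After rescaling the frames, the optimal joint coder applies a matrix $A_*$, adds white noise, and applies $A_*^\top$. Our scheme tapers $A_*$ smoothly to a band, so that the encoder and the decoder each use half of the delay. The Markov property enters twice. It gives off-diagonal decay of resolvents, and it bounds the rank of their off-diagonal blocks.

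### 3.3 Exact asymptotics for stationary Gaussian sources

Let $X$ be a real, zero-mean, stationary Gaussian process with a positive spectral density $S$ of class $C^2$. Write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^\pi f$. Reverse water-filling at level $\theta$ gives
$$D=\langle\min(S,\theta)\rangle,\qquad r^{\rm JC}(D)=\tfrac12\langle\log_+(S/\theta)\rangle .$$
Call $\theta\in(\min S,\max S)$ *regular* if $S'(\omega)\neq0$ whenever $S(\omega)=\theta$. Almost every level is regular, by Sard's theorem.

Put $\xi_\pm=\max(\pm\xi,0)$ and define
$$\mathcal E(p)=\int_{\mathbb R}\big[(p(\xi)-\xi_+)^2+2\xi_-\,p(\xi)\big]\,d\xi,\qquad c_*=\inf_{p\in\mathcal P}\mathcal E(p).$$
Here $\mathcal P$ consists of the nonnegative functions of at most polynomial growth whose distributional Fourier transform $\int p(\xi)e^{-it\xi}d\xi$ is supported in $[-1,1]$.

**Theorem 3.4 (Exact leading term).** *We have $1/(3\pi)\le c_*<\infty$. At every regular water level,*
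$$\lim_{K\to\infty}K^3\big(r_K(D)-r^{\rm JC}(D)\big)=\frac{c_*}{8\pi}\sum_{\omega\in(-\pi,\pi]:\,S(\omega)=\theta}\Big(\frac{S'(\omega)}{\theta}\Big)^2 .$$
*The same limit holds for $r_K^{\rm GFSC}$.*

*Proof.* See Appendix C. ∎

**Remark 3.3 (First-order example).** Let $1/S=1+\rho^2-2\rho\cos\omega$ with $0<\rho<1$. Every level between $S_{\min}=(1+\rho)^{-2}$ and $S_{\max}=(1-\rho)^{-2}$ is regular, and
$$r_K(D)-r^{\rm JC}(D)\sim\frac{c_*}{4\pi K^3}\Big(\frac\theta{S_{\min}}-1\Big)\Big(1-\frac\theta{S_{\max}}\Big).$$
This covers every positive-rate distortion outside the high-resolution region. No finite delay is optimal there, and a loss of $\epsilon$ requires delay $\Theta(\epsilon^{-1/3})$.

**Remark 3.4 (Sharpness in $n$ and $m$).** Interleave $nm$ independent copies of this source to form an order-$m$ source with frames in $\mathbb R^n$. A delay-$K$ channel induces a channel of delay $\lfloor K/m\rfloor$ on each copy, and mutual information is superadditive over independent inputs. Applying the converse of Appendix C.1 to each copy shows that the order $nL(m/K)^3$ is attained when $K/m$ is large and $L\to\infty$.

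## 4 Related work

**Delayed sequential coding.** The closest results are the high-resolution theorems of Ma and Ishwar (2011) and Cai et al. (2026). Both work where the Shannon lower bound is tight, a regime studied for sources with memory by Gray (1970). Pinsker and Gorbunov (1987) studied delayed Gaussian rates as the distortion tends to zero. Zero-delay Gaussian rates were treated by Gorbunov and Pinsker (1974), Derpich and Østergaard (2012), and Tanaka et al. (2017). We know of no earlier determination of the large-delay order in the settings of Section 3.

**Methods.** Realizing reverse water-filling by a prefilter, white noise and a matched postfilter is classical (Berger, 1971; Zamir, Kochman and Erez, 2008). Appendix A uses the standard dual certificate for rate-distortion optimality (Csiszár, 1974). Appendix B combines the conjugation argument of Combes and Thomas (1973) with a rank bound. Decay of functions of banded matrices is surveyed by Benzi, Boito and Razouk (2013). Kressner and Šušnjara (2017) use off-diagonal ranks of rational functions to approximate spectral projectors.

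## 5 Conclusion

At high resolution, the Markov order determines a sufficient delay. At general distortions it does not. Gauss–Markov sources approach the joint-coding rate cubically, and linear filters on a sliding window attain this order. For general finite-alphabet Markov sources, no architecture improves the worst-case order of block coding. Appendix D lists what remains open.

## Appendix A. Finite-alphabet Markov sources

### A.1 A family of sources

Call a finite set of unit vectors in $\mathbb R^q$ *balanced* if a uniformly chosen element has mean zero and covariance $I/q$. Fix a balanced set $\mathcal S$ and put $\mathcal X=\mathcal S\times\{\pm1\}\times\mathcal S$. Write
$$x_\ell=(s_\ell^-,v_\ell,s_\ell^+),\qquad t_\ell=s_\ell^+\cdot s_{\ell+1}^-,\qquad\eta=\frac1{8q^2}.$$
The source law is $p_{\mathbf X}=\nu\zeta$, where
$$\nu(\mathbf x)=|\mathcal X|^{-L}\prod_{\ell<L}\frac{1+t_\ell/2}{1+\eta},\qquad\zeta(\mathbf x)=\prod_{\ell<L}\Big(1+\frac{t_\ell}{4q}\Big).$$
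Averaging $(1+t_\ell/2)(1+t_\ell/(4q))$ over either vector gives $1+\eta$. Hence $p_{\mathbf X}$ is a stationary first-order chain with positive transitions. The signs $V_\ell$ are independent, uniform, and independent of all the vector components.

Reconstruction letters have the form $y=(a^-,\hat v,a^+)$, with unit vectors $a^\pm$ and a sign $\hat v$. Define
$$w(x,y)=\Big(1+\frac{s^-\cdot a^-}2\Big)\Big(1+\frac{v\hat v}2\Big)\Big(1+\frac{s^+\cdot a^+}2\Big).$$
For a test channel with outputs $Y_\ell=(a_\ell^-,\hat V_\ell,a_\ell^+)$, set
$$\mathcal J=I(\mathbf X;\mathbf Y)-\sum_\ell\mathbb E\log w(X_\ell,Y_\ell)+\mathbb E\log\zeta(\mathbf X),\qquad e_\ell=\mathbb E[V_\ell|\mathbf Y]-\frac{\hat V_\ell}2 .$$

**Lemma A.1 (Optimality certificate).**

1. *Every test channel satisfies*
$$\mathcal J\ge\frac12\sum_\ell\mathbb E\,e_\ell^2+\frac\eta4\sum_{\ell<L}\mathbb E|a_\ell^+-a_{\ell+1}^-|^2 .$$
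2. *Let the $\hat V_\ell$ be independent uniform signs. Let $\mathcal A_0,\dots,\mathcal A_L$ be random balanced sets, with arbitrary dependence on these signs. Given the signs and the sets, draw $a_\ell\in\mathcal A_\ell$ uniformly and independently, and put $Y_\ell=(a_{\ell-1},\hat V_\ell,a_\ell)$. Some test channel with this output law has $\mathcal J=0$.*

*Proof.* **Part 1.** Since $\mathcal S$ is balanced,
$$c(\mathbf y):=\sum_{\mathbf x}\nu(\mathbf x)\prod_\ell w(x_\ell,y_\ell)=\prod_{\ell<L}\frac{1+\eta\,a_\ell^+\cdot a_{\ell+1}^-}{1+\eta}.$$
Let $\Pi_{\mathbf y}(\mathbf x)=\nu(\mathbf x)\prod_\ell w(x_\ell,y_\ell)/c(\mathbf y)$. Substitution gives
$$\mathcal J=\mathbb E\,D_{\rm KL}(P_{\mathbf X|\mathbf Y}\,\|\,\Pi_{\mathbf Y})-\mathbb E\log c(\mathbf Y).\tag{2}$$
Under $\Pi_{\mathbf y}$, the signs $V_\ell$ are independent with means $\hat v_\ell/2$. The divergence is therefore at least the sum of the divergences of the individual signs. By Pinsker's inequality this is at least $\frac12\sum e_\ell^2$. For the second term, use $-\log u\ge1-u$ and $1-a\cdot a'=|a-a'|^2/2$ in each factor.

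**Part 2.** Let $Q$ be the law of $\mathbf Y$, and average $\prod_\ell w(x_\ell,Y_\ell)$ under $Q$. Each interior $a_\ell$ contributes $1+t_\ell/(4q)$, whichever balanced set was used. The two end vectors contribute 1, and the subsequent average over the signs also gives 1. The result is $\zeta(\mathbf x)$.

Thus $Q(d\mathbf y)\,\nu(\mathbf x)\prod_\ell w(x_\ell,y_\ell)$ has source marginal $p_{\mathbf X}$. Since $c=1$ almost surely under $Q$, its output marginal is $Q$ and its backward channel is $\Pi_{\mathbf y}$. Both terms of (2) vanish. ∎

**Lemma A.2 (Guessing a future sign).** *For a delay-$K$ channel, let a sign $G$ and an index $\tau\in(t+K,L]$ be functions of $Y_t$. Then*
$$\Pr(G\ne\hat V_\tau)+\mathbb E\,e_\tau^2\ge\tfrac14 .$$

*Proof.* The signs $V_\ell$ with $\ell>t+K$ are independent of $Y_t$. Conditioning on $\mathbf Y$ then gives
$$0=\mathbb E[GV_\tau]=\tfrac12-\Pr(G\ne\hat V_\tau)+\mathbb E[Ge_\tau].$$
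Now use $|e|\le\frac14+e^2$. ∎

### A.2 Proof of Theorem 3.1

**Step 1. Construction.** Let $q=2$ and let $\mathcal S$ be the sixth roots of unity, so that $|\mathcal X|=72$. The set $\mathcal S$ is the union of two equilateral triangles, each balanced. Let the *mode* $\sigma(a)\in\{\pm1\}$ indicate the triangle containing $a$. The reconstruction alphabet is $\mathcal X$.

Frames are either *plain* or *marked*. A letter $(a^-,\hat v,a^+)$ is *legal* in a plain frame if $\sigma(a^-)=\sigma(a^+)$, and in a marked frame if $\sigma(a^-)=\hat v$. Let $\pi_\ell$ be $0$ on legal letters and $1/10$ on the others. Define
$$d_\ell(x,y)=\log\frac{w(x,x)}{w(x,y)}+\pi_\ell(y)-\pi_\ell(x).$$
This vanishes for $y=x$ and is at least $\log(6/5)-1/10>0$ otherwise. Mark the frames $1+j(K+1)$ for $1\le j\le\lfloor(L-1)/(K+1)\rfloor$.

**Step 2. Joint coding.** Given independent uniform signs $\hat V_\ell$, set $\sigma_L=1$ and work backwards. Put $\sigma_{\ell-1}=\hat V_\ell$ if frame $\ell$ is marked, and $\sigma_{\ell-1}=\sigma_\ell$ otherwise. Apply Lemma A.1(2) with $\mathcal A_\ell$ the triangle of mode $\sigma_\ell$. The resulting channel has $\mathcal J=0$ and uses only legal letters.

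Let $\mathbf D$ be its distortion tuple. Comparing with this channel, every channel that meets $\mathbf D$ satisfies
$$I(\mathbf X;\mathbf Y)-R^{\rm JC}(\mathbf D)\ge\mathcal J+\sum_\ell\mathbb E\,\pi_\ell(Y_\ell).$$

**Step 3. Converse.** Call frame $\ell\ge2$ *faulty* if $Y_\ell$ is illegal or $a_\ell^-\ne a_{\ell-1}^+$. Distinct elements of $\mathcal S$ are at distance at least 1, and $\eta/4=1/128$. By Lemma A.1(1), the right side above is at least
$$\frac1{128}\Big(\sum_\ell\mathbb E\,e_\ell^2+\sum_{\ell\ge2}\Pr(\ell\text{ is faulty})\Big).$$
Suppose the channel has delay $K$. For a marked frame $\tau$, put $t=\tau-K-1$ and $G=\sigma(a_t^+)$. If no frame in $(t,\tau]$ is faulty, then $G=\hat V_\tau$. By Lemma A.2, this interval contributes at least $1/4$ to the bracket. The intervals are disjoint, which proves the theorem. ∎

### A.3 Proof of Theorem 3.2

The modes will now carry their own clock.

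**Step 1. Modes.** Choose $B=2^b$ with $\log9/\log B\le\epsilon$. A mode is $\sigma=(z,(p_j,p_j')_{j\ge1})$, where $z$ is a $B$-adic integer and $p_j,p_j'$ are signs. Its *level $j$* consists of the $j$th digit of $z$ and the pair $(p_j,p_j')$, which is $b+2$ bits in all.

Define the backward update $f(\sigma,\hat v)$ as follows. For every $j$ with $z\equiv0\pmod{B^j}$, replace $(p_j,p'_j)$ by $(\hat v,p_j)$. Then replace $z$ by $z-1$. The first $j$ levels of $f(\sigma,\hat v)$ depend only on $\hat v$ and the first $j$ levels of $\sigma$.

**Step 2. Alphabets.** For $1\le i\le b+2$, let $\xi_i=\sum_j3^{-j}\beta_{ij}\in[0,\frac12]$, where $\beta_{ij}\in\{0,1\}$ is bit $i$ of level $j$. Put $q=b+3$. Let $\mathcal A(\sigma)$ be the orbit, under signed permutations of coordinates, of the unit vector proportional to
$$(1,\ 2+\xi_1,\ \dots,\ q+\xi_{q-1}).$$
This set is balanced.

If two modes differ in their first $j$ levels, then some $\xi_i$ differs by at least $3^{-j}/2$. The $\xi_i$ are recovered from a vector in $\mathcal A(\sigma)$ by sorting absolute values and taking ratios, which is a Lipschitz operation on the union of these sets. Hence, for such modes,
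$$\operatorname{dist}(\mathcal A(\sigma),\mathcal A(\sigma'))\ge c_b3^{-j}.\tag{3}$$
In particular, each vector $a$ in the union determines its mode $\sigma(a)$ continuously.

Take $\mathcal S$ to be the $2q$ signed coordinate vectors. The reconstruction alphabet is the compact set
$$\{(a^-,\hat v,a^+):\ \sigma(a^-)=f(\sigma(a^+),\hat v)\},$$
and the distortion is $d(x,y)=\log(27/8)-\log w(x,y)\ge0$.

**Step 3. Joint coding.** Take independent uniform signs $(\hat V_\ell)_{\ell\in\mathbb Z}$ and an independent uniform $B$-adic integer $z_0$. Let $\sigma_\ell$ have clock $z_0+\ell$. Let its pair $(p_j,p'_j)$ be the values of $\hat V_s$ at the first two times $s>\ell$ with $z_0+s\equiv0\pmod{B^j}$. This process is stationary, and $\sigma_{\ell-1}=f(\sigma_\ell,\hat V_\ell)$.

Apply Lemma A.1(2) with $\mathcal A_\ell=\mathcal A(\sigma_\ell)$. The law $\Pi_{\mathbf y}$ factors over the signs and the pairs $(s_\ell^+,s_{\ell+1}^-)$. So $\mathbb E\log w(X_\ell,Y_\ell)$ has the same value $\alpha$ at all interior frames, whatever $L$ is. Also $\mathbb E\log\zeta=(L-1)\gamma$ for a constant $\gamma$.

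Put $D=\log(27/8)-\alpha$. Discarding the two end frames shows that $r^{\rm JC}(D)\le\alpha-\gamma$. On the other hand, every channel meeting $(D,\dots,D)$ satisfies
$$I(\mathbf X;\mathbf Y)\ge L\alpha-(L-1)\gamma+\mathcal J.\tag{4}$$

**Step 4. Converse.** Let $j\ge1$ be minimal with $N:=B^j\ge K$, so that $N\le BK$. Call frame $\ell\ge2$ faulty if $\sigma(a_\ell^-)$ and $\sigma(a_{\ell-1}^+)$ differ in their first $j$ levels.

For $1\le t\le L-2N$, read the clock $z$ and the sign $G=p_j'$ from $\sigma(a_t^+)$. Let $\tau\in(t+N,t+2N]$ satisfy $z+\tau-t\equiv0\pmod N$. Suppose no frame in $(t,t+2N]$ is faulty. Then the level-$j$ updates in this interval occur exactly at $\tau$ and $\tau-N$, so $G=\hat V_\tau$. For a delay-$K$ channel, Lemma A.2 gives
$$\sum_{\ell=t+1}^{t+2N}\big(\Pr(\ell\text{ is faulty})+\mathbb E\,e_\ell^2\big)\ge\tfrac14 .$$
Sum over $t$, and use (3) and Lemma A.1(1). This yields $\mathcal J\ge c\,9^{-j}(L-2N)/N$, with $c>0$ depending only on $b$. Since $9^{-j}\ge N^{-\epsilon}$, inequality (4) gives $r_K(D)-r^{\rm JC}(D)\ge c(BK)^{-1-\epsilon}$. ∎

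## Appendix B. Proof of Theorem 3.3

Scale the source so that $I\preceq J\preceq\kappa I$. Constants $c,C$ in this appendix depend only on $\kappa$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

Lemma 2.1 with single-frame blocks bounds the loss by $\frac12nL\log\kappa$. We may therefore assume $K\ge16m$.

### B.1 Lagrangian form

For weights $\lambda_\ell\ge0$, let $F(\lambda)$ and $F_K(\lambda)$ be the infima of
$$\text{rate}+\tfrac12\sum_\ell\lambda_\ell\,\mathbb E|X_\ell-Y_\ell|^2$$
over joint and GFSC schemes respectively. It suffices to show $F_K-F\le\Gamma:=CnL(m/K)^3$ for all strictly positive weights.

To see this, note that $R_K^{\rm GFSC}$ is finite and nonincreasing on $(0,\infty)^L$. It is also convex, because a time-sharing variable can be included in $U_1$. Take a subgradient $-\lambda/2$ at $\mathbf D$. For every $\lambda'>\lambda$ coordinatewise,
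$$R_K^{\rm GFSC}(\mathbf D)+\tfrac12\lambda\cdot\mathbf D=F_K(\lambda)\le F(\lambda')+\Gamma\le R^{\rm JC}(\mathbf D)+\tfrac12\lambda'\cdot\mathbf D+\Gamma .$$
Letting $\lambda'\to\lambda$ gives the theorem.

Now fix positive weights and put $\Lambda=\operatorname{diag}(\lambda_\ell I_n)$. The vector $\tilde{\mathbf X}=\Lambda^{1/2}\mathbf X$ has information matrix $T=\Lambda^{-1/2}J\Lambda^{-1/2}$. For a symmetric matrix $A$, consider the scheme
$$\mathbf O=A\tilde{\mathbf X}+\mathbf Z,\qquad\mathbf Y=\Lambda^{-1/2}A\,\mathbf O,\tag{5}$$
where $\mathbf Z$ is independent standard Gaussian noise. With $P=A^2$, twice its Lagrangian is
$$\mathcal L(P)=\log\frac{\det(T+P)}{\det T}+\operatorname{tr}\big[(I-P)T^{-1}(I-P)\big]+\operatorname{tr}P .$$
Reverse water-filling gives $\mathcal L(P_*)=2F(\lambda)$ for $P_*=(I-T)_+$. Put
$$A_*=P_*^{1/2},\qquad E=(T+P_*)^{-1}=T^{-1}(I-P_*),\qquad\delta=P-P_* .$$
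We have $P_*(I-E)=0$. Expanding the traces and using the concavity of $\log\det$ gives
$$\mathcal L(P)-\mathcal L(P_*)\le\operatorname{tr}[P(I-E)]+\|\delta T^{-1/2}\|_F^2.\tag{6}$$

### B.2 Off-diagonal estimates

For a block matrix $M$, let $\operatorname{tail}_r(M)^2=\sum_{|i-j|\ge r}\|M_{ij}\|_F^2$. We identify a scalar function of the frame index with the corresponding block-diagonal matrix.

**Lemma B.1.** *The following bounds hold uniformly in $\Lambda$.*

1. *For $\alpha\in\{\frac12,\frac32\}$ and $r\ge2$,*
$$\operatorname{tail}_r\big((I-T)_+^\alpha\Lambda^{\pm1/2}\big)\le C\sqrt{nL}\,(m/r)^{\alpha+1/2}.$$
2. *For real $\tau$ and $V_\tau=\operatorname{diag}(e^{i\tau\ell}I_n)$,*
$$\|V_\tau A_*V_\tau^*-A_*\|\le C(m|\tau|)^{1/2}.$$

*Proof.* **Step 1. Contour representation.** Let $\mathcal R_z=(zI-T)^{-1}$. Cauchy's formula, applied to each eigenvalue, gives
$$(I-T)_+^\alpha=\frac1{2\pi i}\oint_{|z|=1}(1-z)^\alpha\,\mathcal R_z\,dz.\tag{7}$$
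This also holds at an eigenvalue 1, where the singularity is integrable and the integral is zero.

Write $z=e^{i\varphi}$ with $0<|\varphi|\le\pi$, and put $s=|\sin(\varphi/2)|=|1-z|/2$. Let $G=(zI\cdot\Lambda-J)^{-1}$ and $\Theta=(\Lambda+I)^{1/2}$. The imaginary part of $e^{-i\varphi/2}(z\Lambda-J)$ is $\sin(\varphi/2)(\Lambda+J)$, and $\Lambda+J\succeq\Theta^2$. Hence every principal submatrix of $z\Lambda-J$ is invertible, and
$$\|\Theta G\Theta\|\le1/s.\tag{8}$$
Since $\mathcal R_z=\Lambda^{1/2}G\Lambda^{1/2}$, we also have
$$\mathcal R_z\Lambda^{-1/2}=\Lambda^{1/2}G,\qquad\mathcal R_z\Lambda^{1/2}=z^{-1}\big(\Lambda^{1/2}+\Lambda^{1/2}GJ\big).\tag{9}$$

**Step 2. Conjugation.** Let $\rho$ be a complex $\gamma$-Lipschitz function of the frame index, with $\gamma m\le1$. Group the frames into runs of length $m$. Then $J$ is block tridiagonal, and on two adjacent runs $\rho$ is within $2\gamma m$ of a constant. Estimating the three block diagonals separately gives
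$$\|e^\rho Je^{-\rho}-J\|\le C\gamma m,\qquad\|J\rho-\rho J\|\le C\gamma m.\tag{10}$$
Take $\gamma=cs/m$ with $c$ small. Then (8), (10) and a Neumann series give
$$\|\Theta e^\rho Ge^{-\rho}\Theta\|\le2/s.\tag{11}$$

**Step 3. Decay and rank.** We may assume $r\le L$. Partition the frames into at most $CL/r$ intervals of length at most $r/2$. For one such interval $\mathcal I$, let $\mathcal F$ be the set of frames at distance at least $r/2$ from it. The blocks $\mathcal F\times\mathcal I$ cover all pairs with $|i-j|\ge r$.

Apply (9)–(11) with $\rho=\gamma\operatorname{dist}(\cdot,\mathcal I)$. The diagonal term in (9) does not contribute, so
$$\big\|(\mathcal R_z\Lambda^{\pm1/2})_{\mathcal F\mathcal I}\big\|\le Cs^{-1}e^{-csr/m}.$$
Next, the identity $(z\Lambda-J)G=I$ implies
$$(z\Lambda-J)_{\mathcal I^c\mathcal I^c}\,G_{\mathcal I^c\mathcal I}=J_{\mathcal I^c\mathcal I}\,G_{\mathcal I\mathcal I}.$$
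The right side has at most $2mn$ nonzero rows. So $G_{\mathcal I^c\mathcal I}$ has rank at most $2mn$, and hence so does the block just estimated. Bounding its Frobenius norm by rank and operator norm, and summing squares over $\mathcal I$, we get
$$\operatorname{tail}_r(\mathcal R_z\Lambda^{\pm1/2})\le C\sqrt{mnL/r}\;s^{-1}e^{-csr/m}.$$
Insert this into (7). Since $\int s^{\alpha-1}e^{-csr/m}\,d\varphi\le C(m/r)^\alpha$, part 1 follows.

**Step 4. Modulation.** Conjugation by $V_\tau$ fixes $\Lambda$ and preserves (8). The resolvent identity and (10) give
$$\|V_\tau\mathcal R_zV_\tau^*-\mathcal R_z\|\le C\min(s^{-1},\,m|\tau|s^{-2}).$$
Inserting this into (7) with $\alpha=\frac12$ proves part 2. ∎

### B.3 The tapered scheme

**Step 1. Construction.** Fix a smooth even function $w:\mathbb R\to[0,1]$ that equals 1 on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Set
$$A_{ij}=w\Big(\frac{i-j}K\Big)(A_*)_{ij},\qquad k=\lfloor K/2\rfloor .$$
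In (5), $O_j$ involves only frames $j-k,\dots,j+k$. Include it in $U_{\max(1,j-k)}$, whose window contains these frames. The reconstruction $Y_\ell$ uses only the $O_j$ with $j\le\ell+k$, all of which lie in $U^\ell$. Thus (5) is a GFSC scheme with delay $K$.

**Step 2. Truncation error.** Put $\Delta=A_*-A$, $\varepsilon=m/K$ and $g(u)=|1-u|/\sqrt u$. We claim that
$$\|\Delta\|\le C\varepsilon^{1/2},\qquad\|\Delta\|_F\le C\sqrt{nL}\,\varepsilon,\qquad\|\Delta g(T)\|_F\le C\sqrt{nL}\,\varepsilon^2.\tag{12}$$

For the first bound, write $w(t)=\int\hat w(v)e^{ivt}dv$. Then
$$\Delta=\int\hat w(v)\big(A_*-V_{v/K}A_*V_{v/K}^*\big)\,dv,$$
and Lemma B.1(2) applies.

The second bound follows from $\|\Delta\|_F\le\operatorname{tail}_{K/4}(A_*)$, Lemma B.1(1), and $1\le\lambda_\ell+\lambda_\ell^{-1}$.

For the third, $T^{-1}\preceq\Lambda$ gives $\|\Delta g(T)\|_F\le\|\Delta(I-T)\Lambda^{1/2}\|_F$. Let $\mathcal W$ multiply block $(i,j)$ by $\rho_i(j):=1-w((i-j)/K)$, and put $M=A_*\Lambda^{-1/2}$. Since $(I-T)\Lambda^{1/2}=\Lambda^{1/2}-\Lambda^{-1/2}J$,
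$$\Delta(I-T)\Lambda^{1/2}=\mathcal W\big((I-T)_+^{3/2}\Lambda^{1/2}\big)+\big[\mathcal W(MJ)-\mathcal W(M)J\big].$$
The first term has Frobenius norm at most $C\sqrt{nL}\,\varepsilon^2$ by Lemma B.1(1).

Block row $i$ of the bracket is $M_{i,\cdot}(J\rho_i-\rho_iJ)$. This commutator has norm at most $C\varepsilon$ by (10), and its block rows $j$ with $|i-j|<K/8$ vanish. So the bracket has Frobenius norm at most $C\varepsilon\operatorname{tail}_{K/8}(M)\le C\sqrt{nL}\,\varepsilon^2$. This proves (12).

**Step 3. Excess cost.** By Cauchy–Schwarz and (12),
$$\operatorname{tr}[\Delta^2g(T)]\le CnL\varepsilon^3 .$$
The matrices $I-E=(I-T^{-1})_+$ and $A_*^2$ are both at most $g(T)$, and $A_*(I-E)=0$. Therefore
$$\operatorname{tr}[P(I-E)]=\operatorname{tr}[\Delta^2(I-E)]\le CnL\varepsilon^3,\qquad\|\Delta A_*\|_F^2\le CnL\varepsilon^3 .$$
We have $\delta=-A_*\Delta-\Delta A_*+\Delta^2$ and $u^{-1/2}\le1+g(u)$. Also $A_*$ commutes with $g(T)$ and has norm at most 1. Hence
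$$\begin{aligned}\|\delta T^{-1/2}\|_F&\le\|\delta\|_F+\|\delta g(T)\|_F\\&\le2\|\Delta A_*\|_F+\|\Delta\|\,\|\Delta\|_F+(2+\|\Delta\|)\,\|\Delta g(T)\|_F\\&\le C\sqrt{nL}\,\varepsilon^{3/2}.\end{aligned}$$
Now (6) gives $F_K-F\le CnL\varepsilon^3$. ∎

## Appendix C. Proof of Theorem 3.4

Scale the source so that $\theta=1$. Put $h=(1-1/S)_+$ and $\sigma=\sqrt S$. Let $\omega_j$ be the *crossings*, that is, the solutions of $S(\omega)=1$, and put $b_j=S'(\omega_j)$. There are finitely many in each period. Constants may depend on $S$.

The Fourier transform of $\xi_+$ is $-t^{-2}$ away from zero. So if $p\in\mathcal P$ has $\mathcal E(p)<\infty$, Plancherel's theorem gives
$$\mathcal E(p)\ge\frac1{2\pi}\int_{|t|>1}t^{-4}dt=\frac1{3\pi}.$$
Finiteness of $c_*$ is shown in Appendix C.2.

### C.1 Converse

**Step 1. A spectral bound.** Take any delay-$K$ channel on $L$ frames, with finite information $I$ and finite average MSE $\bar D$. Apply it independently to consecutive blocks of the two-sided source, with an independent uniform offset. This gives a jointly stationary pair $(X,Y)$. We may centre $Y$.

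The innovations of $X$ after time $K$ are independent of $Y_0$. So the linear projection of $Y_0$ on the source lies in the closed span of $(X_k)_{k\le K}$. Thus $Y$ is the sum of $X$ filtered by some
$$H(\omega)=\sum_{k\le K}H_ke^{ik\omega}\in L^2\tag{13}$$
and a process uncorrelated with $X$. Let $v$ be the density of the absolutely continuous part of that process's spectrum. Then
$$\bar D\ge\big\langle S|1-H|^2+v\big\rangle,\qquad\frac IL\ge\frac12\Big\langle\log\Big(1+\frac{S|H|^2}v\Big)\Big\rangle,$$
where the ratio is zero when $H=0$.

The second inequality is the usual Gaussian bound. Estimate $X$ by a finite linear filter of $Y$, with error spectral density $e$. A window of $N$ estimates carries at most $(N/L+O(1))I$ nats about $X$. The maximum-entropy inequality and Szegő's limit theorem then give $I/L\ge\frac12\langle\log(S/e)\rangle$. As the filter approaches the Wiener filter, $e$ converges in $L^1$ to $S/(1+S|H|^2/v)$. The bound follows because $\langle\log e\rangle$ is upper semicontinuous in $L^1$.

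**Step 2. Pointwise minimization.** Define
$$\psi(r)=\tfrac12\inf_{v>0}\big[\log(1+r^2/v)+v+r^2\big].$$
For $r>0$ the minimizer satisfies $v(v+r^2)=r^2$. Hence $\psi'(r)=\frac12(r+\sqrt{r^2+4})$ and $\psi''\ge\frac12$. With $r=\sigma|H|$, Step 1 gives
$$\frac IL+\frac{\bar D}2\ge\Big\langle\psi(r)-\sigma r+\frac S2+S(|H|-\operatorname{Re}H)\Big\rangle .$$
At $r=\sigma h$, the function $\psi(r)-\sigma r+S/2$ has value $\frac12[\log_+S+\min(S,1)]$ and derivative $(1-\sigma)_+$. Taylor's theorem now yields
$$\frac IL+\frac{\bar D}2\ge r^{\rm JC}(D)+\frac D2+\langle\Phi(H)\rangle,$$
where
$$\Phi(H)=S(|H|-\operatorname{Re}H)+\sigma(1-\sigma)_+|H|+\frac S4(|H|-h)^2.\tag{14}$$
Consequently $r_K(D)-r^{\rm JC}(D)\ge\inf\langle\Phi(H)\rangle$, the infimum being over filters of the form (13).

**Step 3. Rescaling at a crossing.** Choose $H^{(K)}$ within $K^{-4}$ of this infimum. Pass to a subsequence along which $K^3\langle\Phi(H^{(K)})\rangle$ tends to its lower limit, which we may assume finite. For a crossing $\omega_j$, define
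$$p_K(\xi)=\frac K{|b_j|}\,H^{(K)}\Big(\omega_j+\operatorname{sgn}(b_j)\frac\xi K\Big),\qquad\xi\in\mathbb R .$$
The function $h$ is Lipschitz and vanishes at $\omega_j$. The last term of (14) therefore gives
$$\|p_K\|_{L^2[\xi,\xi+1]}\le C(1+|\xi|).$$
Along a further subsequence, $p_K$ converges to some $p$, both weakly in $L^2_{\rm loc}$ and as a tempered distribution.

By the first term of (14), the integral of $|p_K|-\operatorname{Re}p_K$ over a period is $O(1/K)$. We also have
$$\big||p_K|-p_K\big|^2=2|p_K|\,(|p_K|-\operatorname{Re}p_K).$$
By Cauchy–Schwarz, $|p_K|-p_K\to0$ in $L^1_{\rm loc}$. So $|p_K|$ has the same weak limit, and $p\ge0$.

By (13), the Fourier transform of $p$ is supported in $(-\infty,1]$ or in $[-1,\infty)$, according to the sign of $b_j$. Since $p$ is real, its Fourier support is symmetric and so lies in $[-1,1]$. The Paley–Wiener–Schwartz theorem gives $p\in\mathcal P$.

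Under the same change of variable, locally uniformly in $\xi$,
$$S\to1,\qquad\frac{Kh}{|b_j|}\to\xi_+,\qquad\frac{K\sigma(1-\sigma)_+}{|b_j|}\to\frac{\xi_-}2 .$$
Apply weak lower semicontinuity to the last two terms of (14) on $|\xi|\le M$. For large $K$, these neighbourhoods of different crossings are disjoint. Summing over the crossings in a period and letting $M\to\infty$ gives
$$\liminf_{K\to\infty}K^3\big(r_K(D)-r^{\rm JC}(D)\big)\ge\frac{c_*}{8\pi}\sum_jb_j^2 .$$

### C.2 Achievability

**Step 1. Matched filters.** Let $P\ge0$ be an even trigonometric polynomial of degree at most $K$. By the Fejér–Riesz theorem, $P=|\sum_{k=0}^Ka_ke^{ik\omega}|^2$ with real $a_k$. With standard white Gaussian noise $Z$, use
$$U_\ell=\sum_{k=0}^Ka_kX_{\ell+k}+Z_\ell,\qquad Y_\ell=\sum_{k=0}^Ka_kU_{\ell-k}.$$
This is a GFSC scheme. The first and last $K$ frames can be described separately at distortion $D$, at a total cost independent of $L$. By Szegő's theorem the limiting rate is $\frac12\langle\log(1+PS)\rangle$.

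Put $\delta=P-h$ and $E=\min(S,1)$. The distortion at each interior frame is
$$D(P)=\big\langle(1-P)^2S+P\big\rangle=D+\big\langle(1-2E)\delta+S\delta^2\big\rangle.\tag{15}$$
The rate plus $D(P)/2$ exceeds $r^{\rm JC}(D)+D/2$ by exactly $\langle\Psi(P)\rangle$, where
$$\Psi(P)=\tfrac12\big[(1-S)_+P+S\delta^2+\log(1+E\delta)-E\delta\big].\tag{16}$$

**Step 2. A reference polynomial.** Fix a real even Schwartz function $\phi$ with integral 1 and Fourier support in $[-\frac12,\frac12]$. Put $\phi_N(\omega)=N\phi(N\omega)$, and let $x$ be $N$ times the distance from $\omega$ to the nearest crossing.

The function $a=\sqrt h$ is $\frac12$-Hölder. At distance $y$ from the crossings it satisfies $|a'|\le Cy^{-1/2}$ and $|a''|\le Cy^{-3/2}$. Hence, for all real $u$,
$$|a(\omega-u)-a(\omega)+ua'(\omega)|\le Cu^2y^{-3/2}.$$
This follows from Taylor's theorem when $|u|\le y/2$, and from the Hölder and first-derivative bounds otherwise. Integrate against $\phi_N$, whose first moment vanishes, and use the Hölder bound directly when $x\le1$. This gives
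$$|\phi_N*\sqrt h-\sqrt h|\le CN^{-1/2}(1+x)^{-3/2}.\tag{17}$$

Set $P_0=(\phi_N*\sqrt h)^2$, a nonnegative even trigonometric polynomial of degree at most $N$. In the coordinate $\xi_j=\operatorname{sgn}(b_j)N(\omega-\omega_j)$, dominated convergence gives
$$NP_0/|b_j|\to p_0:=\big(\phi*\sqrt{\xi_+}\big)^2\in\mathcal P .$$
The proof of (17), applied to $\sqrt{\xi_+}$ with $N=1$, shows that the integrand of $\mathcal E(p_0)$ is $O((1+|\xi|)^{-2})$. Hence $c_*<\infty$.

**Step 3. Inserting a given profile.** Fix $p\in\mathcal P$ with $\mathcal E(p)<\infty$, and fix $M\ge2$. Constants may now depend on $p$ and $M$. Let $\chi_1$ be a Schwartz function with Fourier support in $[-1,1]$ and $0\le\chi_1\le1=\chi_1(0)$. Put $\chi(\xi)=(1-1/M)\chi_1(\xi/M)$ and $N=K/(1+1/M)$. Define
$$P=P_0+\sum_j\chi(\xi_j)\Big(\frac{|b_j|}Np(\xi_j)-P_0\Big),$$
where this sum runs over all crossings on the real line.

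The function $P$ is even and periodic, with frequencies at most $N(1+1/M)=K$ in absolute value. For large $N$ we have $\sum_j\chi(\xi_j)\le1$, so $P\ge0$.

Rapid decay of $\chi$ gives $|P-P_0|\le CN^{-1}(1+x)^{-3}$. Together with (17) and $\sqrt h\le C(x/N)^{1/2}$, this yields
$$|\delta|\le\frac C{N(1+x)},\qquad(1-S)_+P\le\frac C{N^2(1+x)^2}.\tag{18}$$
Thus $N^2|\Psi(P)|\le C(1+x)^{-2}$. At each crossing, $NP/|b_j|$ converges to $p_M=\chi p+(1-\chi)p_0$. Dominated convergence in (16), summed over one period, gives
$$N^3\langle\Psi(P)\rangle\to\frac{\mathcal E(p_M)}{8\pi}\sum_jb_j^2 .$$

**Step 4. Meeting the distortion constraint.** By (18), $\langle|\delta|\rangle=O(N^{-2}\log N)$. For small $t>0$, (15) gives
$$D((1+t)P)-D=-t\langle h\rangle+O(t^2+N^{-2}\log N).$$
Since $\langle h\rangle>0$, this is negative for some $t=O(N^{-2}\log N)$. Replacing $P$ by $(1+t)P$ changes $\langle\Psi\rangle$ by
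$$O\big(tN^{-3}+t\langle|\delta|\rangle+t^2\big)=o(N^{-3}).$$

We must also control the slack in the constraint, because the excess rate equals $\langle\Psi\rangle$ plus half of that slack. The same expansion holds for small negative $t$, where it is positive for some $|t|=O(N^{-2}\log N)$. By continuity, we can choose $|t|=O(N^{-2}\log N)$ with $D((1+t)P)=D$ exactly. The change in $\langle\Psi\rangle$ is still $o(N^{-3})$. Therefore
$$\limsup_{K\to\infty}K^3\big(r_K^{\rm GFSC}(D)-r^{\rm JC}(D)\big)\le\Big(1+\frac1M\Big)^3\,\frac{\mathcal E(p_M)}{8\pi}\sum_jb_j^2 .$$

The integrand of $\mathcal E$ is convex in the value of $p$, and $\chi\to1$ pointwise as $M\to\infty$. Dominated convergence gives $\limsup_M\mathcal E(p_M)\le\mathcal E(p)$. Taking the infimum over $p$ matches the converse. ∎

## Appendix D. Limitations

Our theorems concern the information sum-rate functions. A one-shot code has an additional overhead (Cai et al., 2026, Theorem 3.5), which can exceed the cubic term when frames are small.

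The constant $c_*$ is characterized by a variational problem, and we have no closed form for it. The exact leading term is proved only for scalar stationary sources at regular water levels.

Theorem 3.1 uses frame-dependent distortion measures, and Theorem 3.2 uses an infinite reconstruction alphabet. We do not determine the convergence rate for a fixed time-invariant problem with both alphabets finite, such as the binary symmetric Markov source under Hamming distortion.
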